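# Variance Reduction with Monotone Iterates: Lower bounds and accelerated rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The MSAG method of Gower, Kunstner and Schmidt minimizes an average of $n$ convex functions using the optimal value $f^*$ in place of the smoothness constant $L$. Although it is stochastic, none of its steps increases the distance to a solution. We ask how fast an incremental method with this property can be, and whether $f^*$ and $L$ are equally useful to it. They are not. With condition number $\kappa$, every monotone method that knows $L$ and the strong convexity constant, but not $f^*$, needs $\Omega(n\kappa\log(1/\varepsilon))$ queries, so it cannot improve on gradient descent. In contrast, we give a monotone method that knows only $f^*$ and needs $\mathcal O(\sqrt{n\kappa}\log(1/\varepsilon))$ queries once $\kappa$ exceeds $n$ by a polylogarithmic factor. This is the optimal rate even without monotonicity. The same method has accelerated complexity on smooth convex problems, and the complexity of SGD on non-smooth ones, up to polylogarithmically many passes over the data.

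**Keywords:** Finite sum minimization, Fejér monotonicity, variance reduction, acceleration, Polyak step size, lower bounds.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with convex and differentiable $f_i$. The solution set $X_*$ is assumed nonempty, and $f^*$ is the optimal value. For a starting point $x_0$ we write $R:=\operatorname{dist}(x_0,X_*)$.

Gower, Kunstner and Schmidt [5] equip SAG with a step size computed from $f^*$. Their method, MSAG, satisfies

$$\|x_{k+1}-x_*\|\le\|x_k-x_*\|\qquad\text{for all }k\text{ and all }x_*\in X_*,\tag{2}$$

whichever indices are sampled. It therefore never evaluates a loss outside a ball of radius $R$ around a solution, and only the behaviour of the losses in that ball matters. However, the complexity bounds in [5] carry a factor $n^2$.

In [5], $f^*$ is a substitute for the smoothness constant, and (2) is a consequence of the step size. We take (2) as a requirement instead:

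> *How fast can an incremental method satisfying (2) be, and does it matter whether it is given $f^*$ or $L$?*

Given $L$, the requirement removes the whole benefit of variance reduction. Given $f^*$, it costs at most polylogarithmically many extra passes over the data.

### 1.1. Background

Our question connects variance reduction with Polyak-type methods.

For $L$-smooth components and a $\mu$-strongly convex objective, let $\kappa=L/\mu$. SAG [16], SVRG [7] and SAGA [2] need $\mathcal O((n+\kappa)\log(1/\varepsilon))$ queries. Acceleration improves $n+\kappa$ to $n+\sqrt{n\kappa}$, either through an outer loop with logarithmic overhead [9] or directly [1, 8, 20]. For smooth convex problems the leading term becomes $R\sqrt{nL/\varepsilon}$. Woodworth and Srebro [19] show that these square-root terms are optimal. Their hard instances are random rotations of a fixed problem, so revealing $f^*$ does not help. The accelerated methods in [10, 12] avoid knowing $L$ by using the diameter of the domain. None of these works guarantees (2).

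Known monotone methods are slower or need more information. Gradient descent is monotone with step size $1/L$ or with the Polyak step size [6], but it needs order $n\kappa\log(1/\varepsilon)$ queries. The stochastic Polyak step size is monotone when given all $n$ values $f_i(x_*)$ [3]. On a single quadratic, a heavy-ball method using $f^*$ is both monotone and accelerated [4]. We know of no earlier monotone method with the accelerated finite-sum rate, and of no lower bound showing that monotonicity prevents variance reduction.

Our method uses several existing ideas. The view of the SAG table as a lower model of $f$ is from [5], and related models underlie MISO [11]. The view of momentum as an average of models is from MoMo [15]. Undamped momentum with restarts has been studied with exact gradients in [14, 17, 18], and restarts based on $f^*$ appear in [13].

### 1.2. Contributions

Table 1 summarizes the results.

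**Monotone acceleration from $f^*$.** We introduce AMSAG (Accelerated MSAG). It adds an undamped sum of past SAG directions to the SAG step, and restarts when a computable inequality fails. While the inequality holds, the iterates are monotone (Lemma 1). When it fails, the suboptimality has contracted in expectation, provided the step size is small enough (Proposition 1). The method finds such a step size itself. It needs $f^*$ only to within the target accuracy, and no other problem constant (Theorems 1 and 2).

**No variance reduction without $f^*$.** Theorem 3 shows that gradient descent is optimal among monotone methods that know only $L$ and $\mu$, already in dimension one. If (2) may fail with probability $p$, a lower bound of order $\kappa\min\{n,\log(1/p)\}$ remains (Theorem 4).

**Limitations.** Our query bounds hold in expectation, although monotonicity and the accuracy of the output hold on every run. We do not know whether the logarithmic factors multiplying $n$ are necessary, and we have not optimized the numerical constants.

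| Monotone method | Given | Convex | Convex, smooth | Strongly convex, smooth |
|---|---|---|---|---|
| Any (Theorem 3) | $L,\mu$ where defined | no progress | $\Omega(nLR^2/\varepsilon)$ | $\Omega(n\kappa\log\frac1\varepsilon)$ |
| MSAG [5] | $f^*$ | $n^2G^2R^2/\varepsilon^2$ | $n^2LR^2/\varepsilon$ | $n^2\kappa\log\frac1\varepsilon$ |
| Full-batch Polyak [6] | $f^*$ | $nG^2R^2/\varepsilon^2$ | $nLR^2/\varepsilon$ | $n\kappa\log\frac1\varepsilon$ |
| AMSAG | $f^*$ | $n\Lambda^3+G^2R^2/\varepsilon^2$ | $n\Lambda^3+R\sqrt{nL/\varepsilon}$ | $(n\log^2(2n\kappa)+\sqrt{n\kappa})\log\frac1\varepsilon$ |

*Table 1: Queries needed for accuracy $\varepsilon$. Here $G$ is a local bound on the component gradients, and $\Lambda$ is the logarithm defined in Theorem 1.*

## 2. Monotone Methods and Momentum

We first fix the class of methods, and then construct ours.

### 2.1. Monotone Methods

A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An *incremental method* starts at $x_0$ and makes queries $(i_0,x_0),(i_1,x_1),\dots$, each chosen from the previous answers and a random seed. Its output is one of the $x_k$. A *full pass* consists of querying all $n$ components at one point.

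A run is *monotone* if it satisfies (2). A method is *monotone on a class of problems* if its run is monotone for every problem in the class and every seed.

As with MSAG, the requirement covers every query point. Otherwise a method could do its work at auxiliary points and leave its declared iterate fixed until the end.

### 2.2. The SAG Model

Our method is given a tolerance $\varepsilon>0$ and a number $\hat f$ with

$$f^*\le\hat f\le f^*+\varepsilon.\tag{3}$$

The reader may take $\hat f=f^*$. The method runs in stages, and we write $y_0,y_1,\dots$ for the iterates of one stage. Let $q_i^k$ be the last point at which $f_i$ was queried, up to and including the query at $y_k$. Following [5], define

$$m_k(x):=\frac1n\sum_{i=1}^n\Big(f_i(q_i^k)+\langle\nabla f_i(q_i^k),x-q_i^k\rangle\Big),\qquad \bar g_k:=\nabla m_k,\qquad h_k:=m_k(y_k)-\hat f.$$

The vector $\bar g_k$ is the SAG direction. Convexity gives $m_k\le f$, and hence

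$$h_k\le f(y_k)-\hat f,\qquad \langle\bar g_k,y_k-x_*\rangle=m_k(y_k)-m_k(x_*)\ge h_k\quad\text{for all }x_*\in X_*.\tag{4}$$

Storing the slope and intercept of each linearization lets us update $\bar g_k$ and $h_k$ in $\mathcal O(d)$ operations.

### 2.3. Adding Momentum to the Model

Any weighted average of $m_0,\dots,m_k$ is again a lower bound on $f$. We therefore move along a nonnegative combination of $\bar g_0,\dots,\bar g_k$, consisting of a SAG step and a momentum vector $v_k$ that is never damped. We measure the size of these two parts by

$$K_k:=\frac{n}{\eta_k}\Big(\|v_k\|^2+\|v_k+\eta_k\bar g_k\|^2\Big),\tag{5}$$

where $\eta_k$ is the current step size.

> **Algorithm 1:** $\mathrm{Stage}(y_0,\alpha)$
>
> **Input:** a cap $\alpha>0$, and a point $y_0$ at which a full pass has been made, with $\Delta:=f(y_0)-\hat f>0$.
>
> **Init:** $k=0$, $v_0=0$, $q_i^0=y_0$ for all $i$, and $\eta_0=\min\big\{\alpha,\ \frac{\Delta}{24n\|\nabla f(y_0)\|^2}\big\}$.
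>
> **while** $h_k\ge\Delta/2+6K_k$ **do**
> 1. $\eta_{k+1}=\min\{\alpha,\ (1+\frac1{2n})\eta_k\}$
> 2. $v_{k+1}=v_k+\frac{\eta_{k+1}}{4n}\bar g_k$
> 3. $y_{k+1}=y_k-\eta_{k+1}\bar g_k-v_{k+1}$
> 4. Sample $i$ uniformly, query $(i,y_{k+1})$, and set $q_i^{k+1}=y_{k+1}$. Keep the other entries.
> 5. $k\leftarrow k+1$
>
> **Output:** $y_k$

The stage stores one more vector than MSAG. The following lemma needs no smoothness and no randomness.

**Lemma 1** *[Monotonicity] Let $\hat f\ge f^*$ and $x_*\in X_*$. For every $\alpha>0$ and every sequence of indices, each step of Algorithm 1 satisfies*

$$\|y_{k+1}-x_*\|^2\le\|y_k-x_*\|^2-\frac{\Delta}{4n}\sum_{j=1}^{k+1}\eta_j.\tag{6}$$

*The stage ends after $\tau=W+N$ steps, where $W$ steps have step size below $\alpha$ and $N$ have step size $\alpha$. These counts satisfy*

$$W\le3n\log\frac{\alpha}{\eta_0},\qquad N^2\le\frac{8n}{\alpha\Delta}\Big(\|y_0-x_*\|^2-\|y_\tau-x_*\|^2\Big).\tag{7}$$

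The guaranteed progress per step in (6) grows with $k$. This produces the square in (7), which is the source of acceleration.

### 2.4. Choosing the Cap

A usual line search is unavailable, since returning to an earlier point would violate (2). Instead, we start the cap at the Polyak step size and halve it whenever a round of stages exhausts a fixed budget.

> **Algorithm 2:** AMSAG
>
> **Input:** $x_0$, $\hat f$, $\varepsilon$.
>
> **Init:** Set $x=x_0$, make a full pass at $x$, and set $\Delta=f(x)-\hat f$. If $\Delta\le\varepsilon$, return $x$. Otherwise set $\alpha_0=\Delta/\|\nabla f(x)\|^2$.
>
> **for** rounds $j=0,1,2,\dots$ **do**
> - Set $\alpha_j=2^{-j}\alpha_0$, $\ \ell=1+\log(\Delta/\varepsilon)$ and $c=0$.
> - **while** $c\le600$ **do**
>   1. $c\leftarrow c+1/\ell+\varepsilon/\Delta$
>   2. $x\leftarrow\mathrm{Stage}(x,\alpha_j)$
>   3. Make a full pass at $x$ and set $\Delta=f(x)-\hat f$. If $\Delta\le\varepsilon$, return $x$.

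By Lemma 1, AMSAG is monotone on every problem of the form (1) when given $\hat f$ satisfying (3). Any point it returns has $f(x)\le\hat f+\varepsilon$.

## 3. Convergence Theorems

Let $\mathcal B$ be the closed ball of radius $R$ around the solution nearest to $x_0$. All queries of AMSAG lie in $\mathcal B$. Write $D_{f_i}(x,y):=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$. One assumption, similar to the approximate smoothness in [12], covers the smooth and non-smooth cases.

**Assumption 1** *There are $L,\sigma\ge0$ such that, for all $i$ and all $x,y\in\mathcal B$,*

$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\,D_{f_i}(x,y)+\sigma^2.$$

If the $f_i$ are $L$-smooth on $\mathbb R^d$, this holds with $\sigma=0$ by co-coercivity. If $\|\nabla f_i\|\le G$ on $\mathcal B$, it holds with $L=0$ and $\sigma=2G$. Leaving aside the trivial case $L=\sigma=0$, define $\alpha_*$ by

$$\frac1{\alpha_*}:=4L+\frac{300\,\sigma^2}{\varepsilon}+\frac{10^5\sigma^4R^2}{n\varepsilon^3}.\tag{8}$$

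This quantity is used only in the analysis. Both theorems rest on the following contraction.

**Proposition 1** *Let (3) and Assumption 1 hold. If $y_0\in\mathcal B$, $\Delta>\varepsilon$ and $\alpha\le\alpha_*$, then the output of Algorithm 1 satisfies*

$$\mathbb E\big[f(y_\tau)-\hat f\,\big]\le\tfrac{55}{56}\,\Delta.$$

**Theorem 1** *[Convex functions] Let (3) and Assumption 1 hold, and let $\Lambda:=\log\big(2n+(LR^2+\sigma R)/\varepsilon\big)$. Every run of AMSAG is monotone. The method returns a point with $f(x)\le\hat f+\varepsilon$ after an expected number of queries of order at most*

$$n\Lambda^3+R\sqrt{\frac{nL}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2}.$$

The unchanged method converges linearly under quadratic growth, which includes strong convexity.

**Theorem 2** *[Quadratic growth] Let (3) hold and let each $f_i$ be $L$-smooth. Suppose that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X_*)^2$ on $\mathcal B$, with $\kappa=L/\mu\ge1$. Then the expected number of queries of AMSAG is of order at most*

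$$\Big(n\log^2(2n\kappa)+\sqrt{n\kappa}\Big)\log\Big(2+\frac{LR^2}{\varepsilon}\Big).$$

The constants hidden in both theorems are absolute.

## 4. Lower Bounds

We now withhold the optimal value. Fix $n$, $\zeta>0$, and $L,\mu>0$ with $\kappa=L/\mu>3$. Let $\mathcal F$ be the class of problems (1) in dimension one whose components are $L$-smooth and $\mu$-strongly convex, and for which $0\le f^*\le\zeta$. A method may depend on $n,L,\mu$ and $\zeta$.

We start at $x_0=\sqrt{2\zeta/\mu}$. The hard instance is the *base problem*

$$f_1(x)=\dots=f_n(x)=\tfrac\mu2x^2,$$

whose initial suboptimality is $\zeta$.

**Theorem 3** *[Monotone methods] If a method is monotone on $\mathcal F$, then each of its runs on the base problem satisfies*

$$x_k\ge\Big(\frac{\kappa-3}{\kappa+1}\Big)^{\lceil2k/n\rceil}x_0.\tag{9}$$

*Consequently, $f(x_k)-f^*\le\varepsilon$ requires $k\ge\frac{n(\kappa-3)}{16}\log\frac\zeta\varepsilon-\frac n2$.*

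Gradient descent matches this order. Taking $\zeta=4\varepsilon$ and $\mu=8\varepsilon/R^2$ gives the smooth convex entry of Table 1. Letting $L\to\infty$ in (9) shows that a method which is monotone without any bound on $L$ can never leave $x_0$.

Theorems 2 and 3 also show what approximate knowledge of $f^*$ is worth. An interval of width $\zeta$ containing $f^*$ suffices to reach accuracy $2\zeta$ at the accelerated rate. Below accuracy $\zeta$, it gives no worst-case improvement over gradient descent.

A weaker obstruction remains when monotonicity is allowed to fail.

**Theorem 4** *[Monotone with high probability] Let $0<p\le1/8$. Suppose that, on each problem in $\mathcal F$, the run of a method is monotone with probability at least $1-p$. Let $T$ be the first $k$ with $x_k\le x_0/2$ on the base problem. Then*

$$\mathbb E[T]\ge\frac{(m+1)(\kappa-17)}{16},\qquad\text{where } m:=\Big\lfloor\min\Big\{\frac n4,\ \log_4\frac1{8p}\Big\}\Big\rfloor.$$

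In particular, for $\kappa\gg n$, the rate $\sqrt{n\kappa}$ is out of reach even with failure probability $1/8$.

## Appendix A. Auxiliary Lemma

**Lemma 2** *Let (3) and Assumption 1 hold. If $x\in\mathcal B$ and $\Delta:=f(x)-\hat f>\varepsilon$, then*

$$\Delta\le2LR^2+\sigma R,\qquad \alpha_*\le\frac{\Delta}{\|\nabla f(x)\|^2}\le\frac{R^2}{\Delta}.$$

**Proof** Let $x_*$ be the centre of $\mathcal B$ and let $\delta=f(x)-f^*$. By (3), $\Delta\le\delta\le2\Delta$. Since $\nabla f(x_*)=0$, the average of the $D_{f_i}(x,x_*)$ equals $\delta$. Jensen's inequality and Assumption 1 give

$$\|\nabla f(x)\|^2\le\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x_*)\|^2\le2L\delta+\sigma^2\le\Big(4L+\frac{\sigma^2}\varepsilon\Big)\Delta\le\frac\Delta{\alpha_*}.$$

Convexity gives $\Delta\le\delta\le R\|\nabla f(x)\|$, which proves the upper bound on the ratio. It also gives $\delta^2\le2LR^2\delta+\sigma^2R^2$, so $\delta\le2LR^2+\sigma R$. ∎

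## Appendix B. Monotonicity

When considering the step from $y_k$ to $y_{k+1}$, here and in Appendix C.1, we abbreviate

$$\eta=\eta_{k+1},\qquad\beta=\frac{\eta}{4n},\qquad g=\bar g_k,\qquad u=y_k-y_{k+1}=\eta g+v_{k+1}.$$

Thus $v_{k+1}=v_k+\beta g$.

### B.1. Size of a Step

**Lemma 3** *Every step satisfies $\langle v_{k+1},u\rangle\le6\beta K_k$ and $\eta\|g\|^2\le3K_k$.*

**Proof** Let $s=\eta/\eta_k\in[1,3/2]$, let $w=\eta_kg$, and let

$$M=\|v_k\|^2+\|v_k+w\|^2=\eta_kK_k/n.$$

We have $v_{k+1}=v_k+\theta w$ with $\theta=s/(4n)\le1/2$. Hence $v_{k+1}$ lies between $v_k$ and $v_k+w$, and so $\|v_{k+1}\|^2\le M$. Moreover,

$$\langle v_{k+1},w\rangle\le\langle v_k,w\rangle+\tfrac12\|w\|^2=\tfrac12\big(\|v_k+w\|^2-\|v_k\|^2\big)\le\tfrac12M.$$

Therefore

$$\langle v_{k+1},u\rangle=\|v_{k+1}\|^2+s\langle v_{k+1},w\rangle\le\tfrac32sM=6\beta K_k.$$

Finally, $\|w\|^2\le2M$ gives $\eta\|g\|^2=s\|w\|^2/\eta_k\le3K_k/n\le 3K_k$. ∎

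### B.2. Proof of Lemma 1

Let $P_k:=\langle v_k,y_k-x_*\rangle$, so $P_0=0$. By (4), Lemma 3 and the loop condition,

$$P_{k+1}=P_k+\beta\langle g,y_k-x_*\rangle-\langle v_{k+1},u\rangle\ \ge\ P_k+\beta(h_k-6K_k)\ \ge\ P_k+\frac{\beta\Delta}2.$$

Thus $P_{k+1}\ge\frac{\Delta}{8n}\sum_{j=1}^{k+1}\eta_j$. Next,

$$\begin{aligned}
\|y_k-x_*\|^2-\|y_{k+1}-x_*\|^2&=2\langle u,y_k-x_*\rangle-\|u\|^2\\
&=2P_{k+1}+2\eta\langle g,y_k-x_*\rangle+2\langle v_{k+1},u\rangle-\|u\|^2\\
&=2P_{k+1}+2\eta\langle g,y_k-x_*\rangle+\|v_{k+1}\|^2-\eta^2\|g\|^2\\
&\ge2P_{k+1}+\eta(2h_k-3K_k)\ \ge\ 2P_{k+1}.
\end{aligned}$$

The last line uses the same three facts. This proves (6).

The step sizes grow by the factor $1+\frac1{2n}$ until they reach $\alpha$, and $\log(1+\frac1{2n})\ge\frac1{3n}$. This gives the bound on $W$. By (6), the $j$th step of size $\alpha$ reduces the squared distance by at least $j\alpha\Delta/(4n)$. The stage is therefore finite, and summing over $j\le N$ gives the bound on $N$. ∎

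## Appendix C. Proofs of the Convergence Theorems

### C.1. Change in the Energy

Define

$$\mathcal E_k:=2\big(f(y_k)-\hat f\,\big)-h_k+K_k.$$

This is the sum of the gap $f(y_k)-\hat f$, the model error $f(y_k)-m_k(y_k)$, and $K_k$.

**Lemma 4** *Let (3) and Assumption 1 hold, with $y_0\in\mathcal B$ and $2L\alpha\le1$. Let $\mathbb E_k$ denote expectation conditional on the first $k$ sampled indices. On the event $k<\tau$,*

$$\mathbb E_k[\mathcal E_{k+1}]\le\mathcal E_k+\frac{\sigma^2\eta_{k+1}}n.$$

**Proof** Let $i$ be the index sampled at $y_{k+1}$, and put

$$e=\nabla f_i(y_{k+1})-\nabla f_i(q_i^k),\qquad b=D_{f_i}(y_{k+1},q_i^k).$$

Replacing one linearization in the model gives

$$\bar g_{k+1}=g+\frac en,\qquad h_{k+1}=h_k-\langle g,u\rangle+\frac bn.\tag{10}$$

Expanding (5),

$$\begin{aligned}
K_k&=\frac{2n}{\eta_k}\|v_k\|^2+2n\langle g,v_k\rangle+n\eta_k\|g\|^2,\\
K_{k+1}&=\frac{2n}{\eta}\|v_{k+1}\|^2+2n\langle g,v_{k+1}\rangle+n\eta\|g\|^2+2\langle e,u\rangle+\frac\eta n\|e\|^2.
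\end{aligned}$$

We compare the first three terms in turn. Using $\|v_{k+1}\|^2\le\|v_k\|^2+2\beta\langle g,v_{k+1}\rangle$, the identity $v_{k+1}=u-\eta g$, and $\eta_k\le\eta\le(1+\frac1{2n})\eta_k$, we get

$$\begin{aligned}
\frac{2n}\eta\|v_{k+1}\|^2&\le\frac{2n}{\eta_k}\|v_k\|^2+\langle g,u\rangle-\eta\|g\|^2,\\
2n\langle g,v_{k+1}\rangle&=2n\langle g,v_k\rangle+\frac\eta2\|g\|^2,\\
n\eta\|g\|^2&\le n\eta_k\|g\|^2+\frac\eta2\|g\|^2.
\end{aligned}$$

The terms in $\eta\|g\|^2$ on the right cancel, leaving

$$K_{k+1}\le K_k+\langle g+2e,u\rangle+\frac\eta n\|e\|^2.\tag{11}$$

Convexity gives $f(y_{k+1})\le f(y_k)-\langle\nabla f(y_{k+1}),u\rangle$. Together with (10) and (11), this yields

$$\mathcal E_{k+1}-\mathcal E_k\le2\big\langle g+e-\nabla f(y_{k+1}),u\big\rangle+\frac{\eta\|e\|^2-b}n.$$

The vectors $u$ and $y_{k+1}$ are fixed before $i$ is sampled. Also, $g+e$ is the SAGA estimate [2], and $\mathbb E_k[g+e]=\nabla f(y_{k+1})$. The inner product therefore has mean zero.

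By Lemma 1, both $y_{k+1}$ and $q_i^k$ lie in $\mathcal B$. Assumption 1 then gives $\eta\|e\|^2\le2L\eta b+\eta\sigma^2\le b+\eta\sigma^2$. ∎

### C.2. Proof of Proposition 1

We first bound the accumulated error in Lemma 4. The step sizes below $\alpha$ form a geometric sequence with sum at most $(2n+1)\alpha\le3n\alpha$. By (7), (8) and $\Delta>\varepsilon$, every run satisfies

$$\frac{\sigma^2}n\sum_{k=1}^\tau\eta_k\le3\alpha\sigma^2+\frac{\sigma^2\alpha N}{n}\le3\alpha\sigma^2+\sigma^2R\sqrt{\frac{8\alpha}{n\varepsilon}}\le\frac\varepsilon{100}+\frac\varepsilon{100}\le\frac\Delta{50}.$$

Initially $h_0=\Delta$ and $K_0=n\eta_0\|\nabla f(y_0)\|^2\le\Delta/24$. The stopping time $\tau$ is bounded, by Lemma 1. Summing Lemma 4 up to $\tau$ gives

$$\mathbb E[\mathcal E_\tau]\le\Delta+\frac\Delta{24}+\frac\Delta{50}.\tag{12}$$

Let $\Delta'=f(y_\tau)-\hat f$. The loop condition fails at $\tau$, so $6K_\tau>h_\tau-\Delta/2$. By (4), $h_\tau\le\Delta'$. Hence

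$$6\mathcal E_\tau=12\Delta'-6h_\tau+6K_\tau\ \ge\ 12\Delta'-5h_\tau-\frac\Delta2\ \ge\ 7\Delta'-\frac\Delta2.$$

Taking expectations and using (12), we obtain $7\,\mathbb E[\Delta']\le6.87\,\Delta\le\frac{55}8\Delta$. ∎

### C.3. Success of a Round

**Lemma 5** *Let (3) and Assumption 1 hold. Conditional on the history at its start, a round with $\alpha_j\le\alpha_*$ returns a point with probability at least $1/2$.*

**Proof** Let $\Delta_0,\Delta_1,\dots$ be the successive values of $\Delta$ in the round, so that $\ell=1+\log(\Delta_0/\varepsilon)\ge1$. By (3), all these values are at least $-\varepsilon$. Define

$$\varphi(t):=\begin{cases}\big(1+\frac1\ell\big)\,t/\varepsilon,&t\le\varepsilon,\\[2pt] \frac1\ell\big(1+\log(t/\varepsilon)\big)+2-\varepsilon/t,&t>\varepsilon.\end{cases}$$

This function is increasing, concave and differentiable. It satisfies $\varphi(\Delta_0)\le3$ and $\varphi\ge-2$ on $[-\varepsilon,\infty)$.

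Whenever stage $s$ is run, we have $\Delta_s>\varepsilon$. Concavity and Proposition 1 give

$$\mathbb E\big[\varphi(\Delta_{s+1})\mid\text{past}\big]\le\varphi(\Delta_s)-\frac{\Delta_s\varphi'(\Delta_s)}{56}=\varphi(\Delta_s)-\frac1{56}\Big(\frac1\ell+\frac\varepsilon{\Delta_s}\Big).$$

The expression in parentheses is exactly the increment of the counter $c$. Each increment is at least $1/\ell$, so the round has a bounded number of stages. Summing over them shows that the final value of the counter has expectation at most $56\cdot5=280$.

The round ends without returning only if this value exceeds $600$. By Markov's inequality, that has probability less than $1/2$. ∎

### C.4. Proof of Theorem 1

Monotonicity follows from Lemma 1, since full passes do not move the iterate. The accuracy of the output is checked by the algorithm. It remains to count queries, and we may assume that the method does not return during initialization.

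Lemma 2 gives $\alpha_*\le\alpha_0\le R^2/\varepsilon$. Put

$$\Gamma:=\log\frac{24n\alpha_0}{\alpha_*},\qquad\bar\ell:=1+\log\frac{2LR^2+\sigma R}\varepsilon.$$

By (8), both are $\mathcal O(\Lambda)$. Lemma 2 also shows that $\ell\le\bar\ell$ in every round, and that $\alpha_j/\eta_0\le24n\alpha_0/\alpha_*$ in every stage. Thus $W\le3n\Gamma$ in every stage.

*Cost of one round.* Consider round $j$, whether or not $\alpha_j\le\alpha_*$. Each increment of $c$ is at most $2$, so $c$ never exceeds $602$. Indexing the stages of the round by $s$, we obtain

$$\#\{\text{stages}\}\le602\,\bar\ell,\qquad\sum_s\frac1{\Delta_s}\le\frac{602}\varepsilon.\tag{13}$$

Let $r_s^2$ be the decrease during stage $s$ of the squared distance to the centre of $\mathcal B$. Then $\sum_sr_s^2\le R^2$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_sN_s\le\sqrt{\frac{8n}{\alpha_j}}\sum_s\frac{r_s}{\sqrt{\Delta_s}}\le R\sqrt{\frac{8\cdot602\,n}{\alpha_j\varepsilon}}.\tag{14}$$

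A stage and the full pass following it use $W_s+N_s+n$ queries. On every run, round $j$ therefore costs

$$\mathcal O\big(n\Gamma\bar\ell+A/\sqrt{\alpha_j}\big),\qquad\text{where }A:=R\sqrt{n/\varepsilon}.\tag{15}$$

*Summing over rounds.* Let $J$ be the first index with $\alpha_J\le\alpha_*$. Then $J=\mathcal O(\Gamma)$ and $\alpha_J>\alpha_*/2$. The terms $A/\sqrt{\alpha_j}$ grow by a factor $\sqrt2$ per round. By Lemma 5, round $J+t$ is started with probability at most $2^{-t}$. Both resulting geometric series converge, so the expected total cost is

$$\mathcal O\big(n\Gamma^2\bar\ell+A/\sqrt{\alpha_*}\big).\tag{16}$$

Finally, (8) gives

$$\frac A{\sqrt{\alpha_*}}=\mathcal O\Big(R\sqrt{\frac{nL}\varepsilon}+\frac{\sqrt n\,\sigma R}\varepsilon+\frac{\sigma^2R^2}{\varepsilon^2}\Big),$$

and the middle term is at most $n+\sigma^2R^2/\varepsilon^2$. ∎

### C.5. Proof of Theorem 2

Now $\sigma=0$ and $\alpha_*=1/(4L)$. At the start of any stage, quadratic growth and (3) give

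$$\operatorname{dist}(y_0,X_*)^2\le\frac2\mu\big(f(y_0)-f^*\big)\le\frac{4\Delta}\mu.$$

For the first stage, this and Lemma 2 imply $\alpha_0\le4/\mu$. Hence $\Gamma\le\log(384\,n\kappa)$.

For any stage of round $j$, apply (7) with $x_*$ the solution nearest to $y_0$. This gives $N\le\sqrt{32n/(\alpha_j\mu)}$. By (13), the bound (15) therefore holds with $A=\bar\ell\sqrt{n/\mu}$. The summation leading to (16) is unchanged, and the expected cost is $\mathcal O\big((n\Gamma^2+\sqrt{n\kappa})\,\bar\ell\big)$. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1. Hiding Curvature in Half of the Components

Let $\omega:=2/(\kappa-1)\in(0,1)$. For $t\in(0,x_0]$ and $S\subseteq\{1,\dots,n\}$ with $|S|\ge n/2$, define the problem $\Pi(t,S)$ by

$$f_i(x)=\frac\mu2x^2+\mathbf 1_{\{i\in S\}}\,\frac{\mu n}{2\omega|S|}\,\max\{t-x,0\}^2.$$

Each component is $\mu$-strongly convex, with smoothness constant at most $\mu+2\mu/\omega=L$. The average is $\frac\mu2x^2+\frac\mu{2\omega}\max\{t-x,0\}^2$, and its minimizer is

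$$z(t):=\frac t{1+\omega}.$$

The optimal value lies between $0$ and $\mu t^2/2\le\zeta$. Hence $\Pi(t,S)\in\mathcal F$.

A query $(i,x)$ has the same answer on $\Pi(t,S)$ as on the base problem, unless both $i\in S$ and $x<t$.

### D.2. Proof of Theorem 3

Fix a seed and consider the run on the base problem. Let $m=\lfloor n/2\rfloor$ and

$$\rho:=\frac{1-\omega}{1+\omega}=\frac{\kappa-3}{\kappa+1}.$$

Suppose that $x_0\ge\dots\ge x_k>0$. Choose

$$t=x_k,\qquad S=\{1,\dots,n\}\setminus\{i_{k+1},\dots,i_{k+m}\}.$$

Then $|S|\ge n/2$. Queries $0,\dots,k$ are made at points $x\ge t$, and queries $k+1,\dots,k+m$ use indices outside $S$. With the same seed, the method therefore produces the same iterates $x_0,\dots,x_{k+m+1}$ on $\Pi(t,S)$.

Monotonicity on $\Pi(t,S)$ gives, for $k\le j\le k+m+1$,

$$x_j\ge z(t)-\big(t-z(t)\big)=\rho\,x_k>0.$$

These iterates are positive, so monotonicity on the base problem shows that they are nonincreasing. We may thus repeat the argument from $k+m+1$. Starting at $k=0$ and using $m+1>n/2$ proves (9).

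If $f(x_k)\le\varepsilon$, then (9) gives $2\lceil2k/n\rceil\log(1/\rho)\ge\log(\zeta/\varepsilon)$. The query bound follows from $\log(1/\rho)\le4/(\kappa-3)$. ∎

### D.3. Proof of Theorem 4

Measure lengths in units of $x_0$, so that $x_0=1$. We may assume $T<\infty$ almost surely. We will show that a fast run on the base problem overshoots $z(t)$ for a large set $U$ of values $t$, while each fixed $t$ is unlikely to belong to $U$.

*The set $U$.* Let

$$B=\lceil T/(m+1)\rceil,\qquad k_l=\min\{l(m+1),T\},\qquad a_l=\max\{x_{k_l},1/2\}\quad(0\le l\le B).$$

If the base run is not monotone, set $U=\emptyset$. If it is monotone, then $x_0\ge\dots\ge x_{T-1}>1/2\ge x_T$, and so $1=a_0\ge\dots\ge a_B=1/2$. In this case let $U$ be the union of the possibly empty intervals

$$I_l:=\Big(\tfrac{1+\omega}2(a_l+a_{l+1}),\ a_l\Big],\qquad0\le l<B.$$

These are disjoint subsets of $(1/2,1]$, and $I_l$ has length at least $(a_l-a_{l+1})/2-\omega$. On a monotone run, $U$ therefore has length $|U|\ge1/4-\omega B$. Taking expectations,

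$$\mathbb E|U|\ge\frac{1-p}4-\omega\,\mathbb E[B]\ge\frac7{32}-\omega\,\mathbb E[B].\tag{17}$$

*A fixed $t$ is rarely in $U$.* Fix $t\in(1/2,1]$, and let $s\le T$ be the first index with $x_s<t$ in the base run. Draw $S$ uniformly among the subsets of size $\lceil n/2\rceil$, independently of the seed. Let $H$ be the event that $S$ contains none of $i_s,\dots,i_{s+m-1}$. Since $m\le n/4$,

$$\mathbb P(H\mid\text{seed})\ge\prod_{j=0}^{m-1}\frac{\lfloor n/2\rfloor-j}{n-j}\ge4^{-m}.$$

On $H$, the run on $\Pi(t,S)$ agrees with the base run up to and including $x_{s+m}$.

Suppose also that $t\in I_l$. Then $t\le a_l=x_{k_l}$, so $s>k_l$ and $s+m\ge k_{l+1}$. The run on $\Pi(t,S)$ thus includes both $x_{k_l}$ and $x_{k_{l+1}}$. By the definition of $I_l$,

$$\frac{x_{k_l}+x_{k_{l+1}}}2<z(t)<x_{k_l}.$$

The later iterate is strictly farther from $z(t)$, so that run is not monotone. For each $S$, a non-monotone run has probability at most $p$. Averaging over $S$ gives $4^{-m}\,\mathbb P(t\in U)\le p$, and hence $\mathbb P(t\in U)\le1/8$.

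*Conclusion.* Integrating over $t\in(1/2,1]$ gives $\mathbb E|U|\le1/16$. With (17), this implies $\omega\,\mathbb E[B]\ge1/8$, that is, $\mathbb E[B]\ge(\kappa-1)/16$. The theorem follows from $T\ge(m+1)(B-1)$. ∎
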